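\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}

\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
\newtheorem{corollary}[definition]{Corollary:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\inner}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rs}{\rightsquigarrow}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}

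\begin{document}

\title{Control sets of nilpotent linear control systems.\\ The boundary case.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider linear control systems with a nilpotent matrix that satisfy the rank condition and whose compact convex control range has zero on its boundary. In the plane and with one input, their control sets are single points. We show that, when the dimension and the number of inputs are arbitrary, the affine sections of the control set through the origin are exactly the Suslin sets. In particular, one such system on $\R^{15}$ has a control set that is not a Borel set. For strictly convex ranges the sections are exactly the $G_\delta$ sets, and convexity already fails for three double integrators. For subanalytic ranges the control set through the origin is convex.
\end{abstract}

\section{Introduction}

The inputs of a physical system are bounded, and many of them act in one direction only: a heater does not cool, and a drug cannot be given in a negative dose. For such a system, doing nothing is an extreme choice, that is, the control zero lies on the boundary of the control range. Some effects of the control may then be irreversible, and one asks in which regions of the state space the system can remain forever and move, at least approximately, from any state to any other. The maximal regions of this kind are the control sets.

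The simplest setting for this question is that of a linear control system
$$\dot x(t)=Ax(t)+Bu(t),\qquad x(t)\in\R^n,\qquad u(t)\in\Omega,$$
with $\Omega\subset\R^m$ compact and convex. Whenever $0\in\Omega$, there is a control set $\CC_0$ containing the origin. If $0\in\inner\Omega$, this set is convex and is described in terms of the stable, central and unstable subspaces of $A$. See \cite[Example 3.2.16]{CK} for systems satisfying the rank condition, and \cite{CS,CSV} for the general case.

Ayala, Da Silva and Rojas \cite{ADR} removed the hypothesis $0\in\inner\Omega$ for planar systems with one input and real eigenvalues, with the aim of describing control sets explicitly. Complex eigenvalues had been treated in \cite{ADM}. For nilpotent $A$ and under the rank condition, they found three possibilities \cite[Theorem 3.1]{ADR}. The system is controllable if $0\in\inner\Omega$, it has no control set if $0\notin\Omega$, and its control sets are the points of a line if $0\in\partial\Omega$.

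In this paper we determine how much of the last description survives with several inputs. We keep the hypotheses that $A$ is nilpotent, that the rank condition holds and that $0\in\partial\Omega$. The answer depends on the class of ranges that is allowed.
\begin{itemize}
\item If $\Omega$ is subanalytic, for instance a polytope or a ball, then $\CC_0$ is convex (Theorem \ref{tame}).
\item If $\Omega$ is strictly convex, then $\CC_0$ is a $G_\delta$ set, and every $G_\delta$ set occurs as an affine section of such a $\CC_0$ (Corollary \ref{gdelta}). The examples are copies of the planar system of \cite[Theorem 3.1]{ADR}, coupled only through the range, and we compute all their control sets. Three copies suffice to destroy convexity.
\item In general $\CC_0$ is a Suslin set, that is, a projection of a Borel set. Every Suslin set occurs as an affine section, even if $\partial\Omega$ is required to be of class $C^r$ for a given finite $r$ (Theorem \ref{main}). The matrices depend only on $r$ and on the dimension of the section. In particular, a control set of a linear system need not be a Borel set.
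\end{itemize}
The last statement is our main result. It rules out any general description of $\CC_0$ by countably many continuous equations and inequalities, or by countably many continuous parametrizations over open subsets of Euclidean spaces, which are the kinds of description obtained in \cite{ADR}. We know of no earlier example of a control set that is not Borel. The control sets in our examples have empty interior, as do those of \cite[Theorem 3.1(b)]{ADR}.

Some earlier ideas should be mentioned. Controllability without the hypothesis $0\in\inner\Omega$ was characterized by Brammer \cite{Br}, and our examples are systems for which his eigenvector condition fails. In them, some coordinates record the effort spent by the control, so that a return to the origin must be made with arbitrarily small effort. This is a variant of the null controllability with vanishing energy of Priola and Zabczyk \cite{PZ}, where the cost is quadratic. The order of contact between a cone of controls and a subspace appears in Gichev's work \cite{Gi} on attainable sets in Lie groups. The new ingredient here is a range that is almost flat in different directions at different scales, so that each time scale has its own cheap control direction.

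Section 2 contains the definitions, the proof that control sets are Suslin sets, and two tools for the constructions. Section 3 treats, in turn, subanalytic ranges, strictly convex ranges and ranges with a flat face.

\section{Linear control systems on $\R^n$ and control sets}

By a linear control system (LCS) we mean a family of equations
\begin{flalign*}
&&\dot x(t)=Ax(t)+Bu(t),\qquad u(t)\in\Omega,&&\left(\Sigma_{\R^n}\right)
\end{flalign*}
where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, and the {\it control range} $\Omega\subset\R^m$ is compact and convex with nonempty interior. As in \cite{ADR}, the set $\UC$ of controls consists of the piecewise constant functions with values in $\Omega$; they have finitely many jumps on each bounded interval. We write $\varphi(t,x,\bu)$ for the solutions and
$$\OC^+(x)=\{\varphi(t,x,\bu):\ t\geq0,\ \bu\in\UC\}.$$
The system satisfies the {\it LARC} (Lie algebra rank condition) if $[B|AB|\cdots|A^{n-1}B]$ has rank $n$.

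\begin{definition}\label{control}
A {\it control set} is a nonempty set $\CC\subset\R^n$ that is maximal among the sets with the following two properties:
\begin{enumerate}
\item each $x\in\CC$ admits a control $\bu\in\UC$ with $\varphi(t,x,\bu)\in\CC$ for all $t\geq0$;
\item $\CC\subset\overline{\OC^+(x)}$ for each $x\in\CC$.
\end{enumerate}
\end{definition}

Write $x\rs y$ if $y\in\overline{\OC^+(x)}$. This relation is transitive, because solutions depend continuously on the initial point. Put
$$E(x)=\{y:\ x\rs y\rs x\},\qquad D(x)=\{y:\ \varphi(\R^+,y,\bu)\subset E(x)\mbox{ for some }\bu\in\UC\}.$$
The set $D(x)$ has properties 1 and 2, and it contains every set that has these properties and meets $E(x)$. Hence the control sets are exactly the nonempty sets $D(x)$. If $0\in\Omega$, then $\CC_0:=D(0)$ is the control set containing the origin, and
\begin{equation}\label{criterion}
x\in\CC_0\quad\iff\quad 0\rs x\ \mbox{ and, for some }\bu\in\UC,\ \ \varphi(t,x,\bu)\rs0\mbox{ for all }t\geq0.
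\end{equation}
In this case we also have
\begin{equation}\label{long}
x\rs0\quad\iff\quad \varphi(t_i,x,\bu_i)\to0\ \mbox{ for some }\bu_i\in\UC\mbox{ and some }t_i\to+\infty.
\end{equation}
Indeed, one can reach a point $y$ with $|\rme^{iA}y|<1/i$ and then apply the control zero for a time $i$.

A {\it $G_\delta$ set} is a countable intersection of open sets. A subset of $\R^d$ is a {\it Suslin set} (or analytic set) if it is the projection of a Borel subset of $\R^d\times P$ for some Polish space $P$. We use two classical facts \cite[Section 14.A]{Ke}. There are Suslin subsets of $\R$ that are not Borel. Moreover, every Suslin subset of $\R^d$ is the projection of a closed subset of $\R^d\times\N^\N$. Since $\N^\N$ is homeomorphic to the set of irrationals in $(1,2)$, it is also the projection of a $G_\delta$ subset of $\R^d\times(1,2)$.

An {\it affine section} of $\CC\subset\R^n$ is a set $\iota^{-1}(\CC)$, where $\iota:\R^d\to\R^n$ is affine and injective.

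\begin{proposition}\label{suslin}
The sets $E(x)$ are $G_\delta$ sets. Every control set of an LCS, and every affine section of it, is a Suslin set.
\end{proposition}

\begin{proof}
The set $E(x)$ is the intersection of the closed set $\overline{\OC^+(x)}$ with
$$\bigcap_{j\geq1}\ \bigcup_{t\geq0,\,\bu\in\UC}\{y:\ |\varphi(t,y,\bu)-x|<1/j\}.$$
Describe a control on $\R^+$ by its successive values $u_i$ and their durations $\tau_i$. The sequences with $\sum\tau_i=\infty$ form a $G_\delta$ subset $P$ of $(\Omega\times(0,\infty))^\N$, so $P$ is Polish, and $\varphi(t,\cdot,\cdot)$ is continuous on $\R^n\times P$. By transitivity, a trajectory stays in $E(x)$ as soon as it lies in $E(x)$ at the times $0,1,2,\ldots$. Therefore $\iota^{-1}(D(x))$ is the projection of the $G_\delta$ set $\bigcap_{j\geq0}\{(\xi,\bu):\varphi(j,\iota(\xi),\bu)\in E(x)\}$. The case $\iota=\mathrm{id}$ gives $D(x)$ itself.
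\end{proof}

The ranges in our examples have the following form. Let $L:\R^{m-1}\to[0,\infty)$ be a convex function whose zero set is compact and contains $0$. Then all its sublevel sets are compact, and
$$\Omega_L:=\{(a,w)\in\R^{m-1}\times\R:\ L(a)+(w-1)^2\leq1\}$$
is a compact convex set with $(0,1)$ in its interior and $(0,0)$ on its boundary. It is strictly convex if $L$ is. If $L$ is at least $C^1$, then $\partial\Omega_L$ is as smooth as $L$, since a convex function has no critical points above its minimum. We will use that
\begin{equation}\label{range}
(a,w)\in\Omega_L\ \Longrightarrow\ L(a)\leq2w,\qquad\qquad L(a)\leq1\ \Longrightarrow\ (a,L(a))\in\Omega_L.
\end{equation}

The other tool is a standard decomposition of open sets into dyadic shells.

\begin{lemma}\label{cover}
Let $G$ be a $G_\delta$ set contained in an open set $O\subset\R^q$. There are compact, possibly empty, sets $K_j\subset O$ and numbers $1\geq\delta_1\geq\delta_2\geq\cdots>0$ such that:
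\begin{itemize}
\item[(a)] every point of $G$ belongs to $K_j$ for infinitely many $j$;
\item[(b)] if $y\in\R^q$ and $\dist(y,K_j)\leq\delta_j$ for infinitely many $j$, then $y\in G$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $G=\bigcap_iO_i$ with open sets $O\supset O_0\supset O_1\supset\cdots$, and let $h_i=\min\{1,\dist(\cdot,\R^q\setminus O_i)\}$. To each triple $(i,l,s)$ of nonnegative integers assign
$$K=\{y:\ 2^{-l-1}\leq h_i(y)\leq2^{-l},\ \ s\leq|y|\leq s+1\},\qquad\delta=2^{-l-2}.$$
A point of $G$ lies in one of these sets for each $i$. If $\dist(y,K)\leq\delta$, then $2^{-l-2}\leq h_i(y)\leq2^{-l+1}$ and $s\leq|y|+1$. For $y\notin G$ we have $h_i(y)=0$ for large $i$, so only finitely many triples satisfy these inequalities. It remains to enumerate the triples and to decrease the numbers $\delta$ so that they are monotone.
\end{proof}

\section{The control set of $\Sigma_{\R^n}$ through the origin}

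Throughout this section $A$ is nilpotent and $0\in\Omega$. We divide the analysis according to the geometry of $\Omega$.

Let $\OC_T=\{\varphi(T,0,\bu):\bu\in\UC\}$. These sets are convex and increase with $T$, so $\OC^+(0)$ is convex. If $h_\Omega$ is the support function of $\Omega$, then the support function of $\OC_T$ is
\begin{equation}\label{support}
H(T,p)=\int_0^Th_\Omega\big(B^\top\rme^{tA^\top}p\big)\,dt.
\end{equation}

\subsection{The case of a subanalytic range.}

Two states that can be steered close to the origin may require very different times, and then their controls cannot be averaged. For subanalytic ranges this difficulty does not arise. This class contains the polytopes, the semialgebraic bodies and the bodies with real-analytic boundary.

We need two published results. First, if $g(y,t)$ is globally subanalytic and integrable in $t$ for every $y$, then $\int g(y,t)\,dt$ is a polynomial in globally subanalytic functions of $y$ and logarithms of positive functions of this kind \cite{CLR,CM}. In particular, it is definable in the structure $\R_{\mathrm{an},\exp}$. Second, this structure is o-minimal \cite{DM}, so its definable functions of one real variable are eventually monotone.

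\begin{theorem}\label{tame}
If $A$ is nilpotent and $\Omega$ is subanalytic and contains $0$, then $\CC_0$ is convex.
\end{theorem}

\begin{proof}
Since $\rme^{tA}$ is polynomial in $t$ and $\Omega$ is compact, the integrand in (\ref{support}) is globally subanalytic. Hence
$$\Delta(T,x):=\dist(-\rme^{TA}x,\OC_T)=\max_{|p|\leq1}\big(-\langle p,\rme^{TA}x\rangle-H(T,p)\big)$$
is definable in $\R_{\mathrm{an},\exp}$, and for each $x$ it has a limit in $[0,\infty]$ as $T\to+\infty$. By (\ref{long}), this limit is zero if and only if $x\rs0$. Each $\Delta(T,\cdot)$ is convex, so $\{x:x\rs0\}$ is convex, and therefore so is $E(0)$. Finally, a convex combination of two trajectories contained in $E(0)$ is a trajectory contained in $E(0)$.
\end{proof}

\subsection{The case of a strictly convex range.}

We begin with an upper bound on the complexity of $\CC_0$. The alternative in its proof is that of Brammer \cite{Br}.

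\begin{proposition}\label{strict}
If $\Sigma_{\R^n}$ satisfies the LARC, $A$ is nilpotent, and $\Omega$ is strictly convex and contains $0$, then $\CC_0$ is a $G_\delta$ set.
\end{proposition}

\begin{proof}
Suppose first that some $p\neq0$ satisfies $A^\top p=0$ and $\langle p,Bu\rangle\geq0$ for all $u\in\Omega$. By the LARC, $B^\top p\neq0$, and by strict convexity $\langle p,Bu\rangle>0$ for $u\in\Omega\setminus\{0\}$. The function $\langle p,\cdot\rangle$ is nondecreasing along trajectories, so it vanishes on $E(0)$. Thus only the control zero can keep a trajectory in $E(0)$, and $\CC_0=\bigcap_{j\geq0}\rme^{-jA}E(0)$ is a $G_\delta$ set.

Suppose now that there is no such vector. Given $p\neq0$, let $p'=(A^\top)^jp$ be its last nonzero iterate. Then $h_\Omega(B^\top p')>0$, and the integrand in (\ref{support}) is asymptotic to $h_\Omega(B^\top p')\,t^j/j!$. Hence $H(T,p)\to+\infty$ for all $p\neq0$, and the convex set $\OC^+(0)$ is $\R^n$. The same holds for the time-reversed system, so $\CC_0=\R^n$.
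\end{proof}

To see that this bound is attained, consider $d+1$ double integrators,
\begin{flalign*}
&&\dot X=V,\quad\dot V=a,\qquad\dot z=\zeta,\quad\dot\zeta=w,\qquad(a,w)\in\Omega_L,&&\left(\Sigma_L\right)
\end{flalign*}
with $X,V\in\R^d$ and $z,\zeta\in\R$. This LCS satisfies the LARC and $A^2=0$. We call $L:\R^d\to[0,\infty)$ {\it admissible} if it is convex, even, of class $C^1$, and vanishes exactly at $0$. In particular, $L(a)=o(|a|)$ as $a\to0$. Define
$$N(L)=\Big\{V\in\R^d:\ \liminf_{s\to0^+}\frac{L(sV)}{s^2}=0\Big\}.$$
Geometrically, $N(L)$ is the cone of tangent directions in which the lower curvature of $\partial\Omega_L$ at zero vanishes. For $d=0$ the next result is \cite[Theorem 3.1(b)]{ADR}.

\begin{theorem}\label{formula}
If $L$ is admissible, the control sets of $\Sigma_L$ are exactly the sets
$$\CC_c=\{(X,V,c,0):\ X\in\R^d,\ V\in N(L)\},\qquad c\in\R.$$
\end{theorem}

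\begin{proof}
The control zero leaves $\CC_c$ invariant. To prove property 2, we use controls in which $a$ takes two opposite values, so that $w=L(a)$ is constant. For small $a$ they are allowed by (\ref{range}). Starting from $\zeta=0$, such a control increases $(z,\zeta)$ by $(T^2w/2,Tw)$ in time $T$.
\begin{enumerate}
\item Apply $a=(X'-X)/T^2$ and then $-a$, each for a time $T$. This steers $(X,0)$ to $(X',0)$, and $T^2w\to0$ as $T\to+\infty$. Hence $(X,0,c,0)\rs(X',0,c,0)$.
\item Let $V\in N(L)$ and $\theta=1/\sqrt2$. Apply $-sV$ for a time $(1+\theta)/s$ and then $sV$ for a time $\theta/s$. The displacement is $(1/2-\theta^2)V/s=0$, so this steers $(X,V)$ to $(X,0)$. With the two durations interchanged, it steers $(X,0)$ to $(X,V)$. Letting $s\to0$ with $L(sV)/s^2\to0$, we get $(X,V,c,0)\rs(X,0,c,0)\rs(X,V,c,0)$.
\end{enumerate}
Thus $\CC_c$ has properties 1 and 2. These sets are disjoint, so it remains to show that every nonempty set $D$ with properties 1 and 2 lies in one of them.

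Let $x=(X,V,z,\zeta)\in D$. The last coordinate is nondecreasing along trajectories, hence constant on $D$. A control keeping $x$ in $D$ must therefore have $w=0$, and then $a=0$. Consequently $x'=(X+V,V,z+\zeta,\zeta)\in D$ and $x'\rs x$.

Take trajectories from $x'$ whose endpoints tend to $x$. Along them $\dot z$ stays between $\zeta$ and $\zeta+o(1)$, while the increment of $z$ tends to $-\zeta$. This forces $\zeta=0$. It follows that $z$ is nondecreasing along trajectories starting in $D$, so $z$ is constant on $D$.

Suppose that $V\neq0$. Let $T$ be the duration of one of the above trajectories and $Y$ the increment of $X$ along it, so that $Y\to-V$. By (\ref{range}) and Jensen's inequality, the increment of $z$ is
$$\int_0^T(T-t)w\,dt\ \geq\ \frac12\int_0^T(T-t)L(a)\,dt\ \geq\ \frac{T^2}{4}\,L\Big(\frac{2(Y-TV)}{T^2}\Big),$$
and so the right-hand side tends to zero. The durations cannot accumulate at $0$, because $Y\to-V\neq0$. They cannot accumulate at a finite positive value either, because $L$ vanishes only at $0$. Hence $T\to+\infty$. Since $L$ is convex and even,
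$$T^2L\Big(\frac VT\Big)\leq\frac{T^2}2L\Big(\frac{2(Y-TV)}{T^2}\Big)+\frac{T^2}2L\Big(\frac{2Y}{T^2}\Big)\longrightarrow0,$$
and $V\in N(L)$.
\end{proof}

If $L$ is twice differentiable at $0$, then $N(L)$ is the kernel of its Hessian, and the control sets are affine subspaces. In general,
$$N(L)=\bigcap_{j\geq1}\ \bigcup_{0<s<1/j}\{V:\ L(sV)<s^2/j\}$$
is a $G_\delta$ set that contains $0$ and is invariant under real scalars. With slightly less than two derivatives there is no other restriction.

\begin{theorem}\label{cone}
Let $N\subset\R^d$ be a $G_\delta$ set with $0\in N$ and $\R\cdot N=N$, and let $1<p<2$. Then $N=N(L)$ for some strictly convex admissible function $L$ that is locally of class $C^{1,p-1}$.
\end{theorem}

\begin{proof}
If $N=\{0\}$, take $L(a)=|a|^2$. Otherwise, apply Lemma \ref{cover} to the set of unit vectors of $N$, intersect the sets $K_j$ with the unit sphere, and discard the empty ones. Infinitely many remain. Choose a finite $\epsilon_j$-dense subset of each $K_j$, and list these finite sets one after another as $\theta_1,\theta_2,\ldots$. Let $j(k)$ be the index of the set from which $\theta_k$ comes, and put
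$$\epsilon(k)=\epsilon_{j(k)},\qquad\delta(k)=\delta_{j(k)}/2,\qquad D_k(a)=\dist(a,\R\theta_k).$$
Since $j(k+1)\in\{j(k),j(k)+1\}$, we can choose $\epsilon_j$, in terms of $j$, $\delta_j$ and $\delta_{j+1}$ only, so small that
$$\epsilon(k)\leq\frac{\delta(k)}2\leq\frac14\qquad\mbox{and}\qquad\eta_k:=\Big(\frac2{\delta(k+1)}\Big)^p\Big(\frac{2\epsilon(k)}{\delta(k)}\Big)^{2-p}\leq\frac1{j(k)}.$$
Define $s_1=1$ and
$$s_{k+1}=\epsilon(k)s_k,\qquad\tau_k=\frac{2s_{k+1}}{\delta(k)},\qquad c_{k+1}=\eta_ks_k^{2-p}=\Big(\frac2{\delta(k+1)}\Big)^p\tau_k^{2-p}.$$
Then $s_{k+1}<\tau_k\leq s_k$ and $\sum c_k<\infty$. With $t_+=\max\{t,0\}$, set
$$L(a)=|a|^4+\sum_{k\geq2}c_k\big(D_k(a)-s_{k+1}\big)_+^p.$$
The function multiplying $c_k$ is the $p$-th power of the distance to a closed convex cylinder containing $0$. It is convex, and its gradient is $p|y|^{p-2}y$, where $y$ is $a$ minus its projection on the cylinder. Since $a\mapsto y$ is $1$-Lipschitz, these gradients are uniformly H\"older of exponent $p-1$. Hence $L$ is admissible, strictly convex and has the stated regularity.

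Let $V\in N$ be a unit vector. Then $D_k(V)\leq\epsilon(k)$ for infinitely many $k$. For such $k$, the terms of index at most $k$ vanish at $s_kV$, and
$$\frac{L(s_kV)}{s_k^2}\leq s_k^2+s_k^{p-2}\sum_{i\geq k}\eta_is_i^{2-p}\leq s_k^2+\frac1{j(k)(1-4^{p-2})}\longrightarrow0.$$
Thus $V\in N(L)$.

Now let $V\notin N$ be a unit vector. Lemma \ref{cover}(b), applied to $V$ and to $-V$, gives
$$D_k(V)\geq\tfrac1{\sqrt2}\min_\pm|V\pm\theta_k|\geq\delta(k)$$
for all large $k$. For such $k$ and $\tau_k\leq s\leq\tau_{k-1}$ we have $D_k(sV)-s_{k+1}\geq s\delta(k)/2$, and so
$$L(sV)\geq c_k\big(s\delta(k)/2\big)^p=\tau_{k-1}^{2-p}s^p\geq s^2.$$
This covers all small $s>0$, so $V\notin N(L)$.
\end{proof}

\begin{corollary}\label{gdelta}
Consider all the LCSs that satisfy the LARC and have a nilpotent matrix and a strictly convex range with $0\in\partial\Omega$. The affine sections of their control sets $\CC_0$ are exactly the $G_\delta$ sets. Every $G_\delta$ subset of $\R$ occurs for a system on $\R^6$ with three inputs.
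\end{corollary}

\begin{proof}
The sections are $G_\delta$ sets by Proposition \ref{strict}. Given a $G_\delta$ set $G\subset\R^{d-1}$, apply Theorems \ref{formula} and \ref{cone} to the $G_\delta$ set $N=\{0\}\cup\{s(1,\xi):s\neq0,\ \xi\in G\}$, and take $\iota(\xi)=(0,(1,\xi),0,0)$.
\end{proof}

For example, on $\R^6$ the set $\CC_0$ can be the union of two distinct three-dimensional subspaces. It can also be the product of a plane with the union of all the lines of irrational slope through the origin of another plane.

\subsection{The case of a range with a flat face.}

If zero lies on a nontrivial face of $\Omega$, many controls cost no effort, and property 1 in Definition \ref{control} involves a choice among them. We will make this choice amount to a switching time $\sigma$. The state reached from a point $\iota(\xi)$ will be able to return to the origin only if $(\xi,\sigma)$ belongs to a prescribed $G_\delta$ set $G$. The section of $\CC_0$ will then be the projection of $G$.

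\subsubsection{The matrices}

Fix integers $d\geq1$ and $r\geq0$, and put $p=r+1$ and $\ell=4p-1$. Number the coordinates of $\R^4$ from $0$ to $3$, and let $\be=(1,0,0,0)$ and $J(y_0,y_1,y_2,y_3)=(0,y_0,y_1,y_2)$. Consider the equations
\begin{equation}\label{system}
\begin{array}{c}
\dot f=Jf+\alpha\be,\qquad\dot X=V,\quad\dot V=\psi,\qquad\dot y=Jy+v,\\[4pt]
\dot z_0=w,\qquad\dot z_i=z_{i-1}\quad(1\leq i\leq\ell-1),
\end{array}
\end{equation}
with $f,y\in\R^4$ and $X,V\in\R^{d+1}$. The control is $(a,w)$, where $a=(\alpha,\psi,v)\in\R\times\R^{d+1}\times\R^4$. Thus $n=2d+4r+13$ and $m=d+7$. The matrix $A$ is nilpotent, and the LARC holds because every block is controllable by its own inputs. For $\xi\in\R^d$, define
$$\lambda(\xi)=\big(\xi_1,\ldots,\xi_d,-(\xi_1+\cdots+\xi_d)\big),\qquad\iota(\xi)=(f,X,V,y,z)=(\be,0,\lambda(\xi),0,0).$$

With each vector $b=(1,\beta,g)\in\R\times\R^{d+1}\times\R^4$ we associate the {\it reduced variables}
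$$\tilde X=X-f_1\beta,\qquad\tilde V=V-f_0\beta,\qquad\tilde y=y-\sum_{i=0}^3f_iJ^ig.$$
Since $J^4=0$, they satisfy
\begin{equation}\label{reduced}
\frac{d\tilde X}{dt}=\tilde V,\qquad\frac{d\tilde V}{dt}=\psi-\alpha\beta,\qquad\frac{d\tilde y}{dt}=J\tilde y+v-\alpha g.
\end{equation}
So they are driven by $\Pi_ba:=(\psi-\alpha\beta,v-\alpha g)\in\R^{d+5}$, and controls in the direction of $b$ do not affect them. At the point $\iota(\xi)$ their values are
\begin{equation}\label{initial}
\tilde X=0,\qquad\tilde V=\lambda(\xi)-\beta,\qquad\tilde y=-g.
\end{equation}
The controls that cost no effort will be those with $a\in F$, where
$$Q=[0,1]^{d+1}\times\{\nu\be:0\leq\nu\leq1\}\subset\R^{d+5},\qquad F=\{0\}\times Q.$$
Note that $Q=I_1\times\cdots\times I_{d+5}$, with each $I_i$ equal to $[0,1]$ or to $\{0\}$.

For a step function $\nu$ with bounded support, put
$$\mu(\nu)=\int_0^\infty\nu(t)\,\rme^{-tJ}\be\,dt,\qquad\mbox{and let}\qquad\gamma(\sigma)=\mu(\mathbf 1_{[0,\sigma)}).$$
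The components $(-t)^i/i!$ of $\rme^{-tJ}\be$ are linearly independent on every interval. Hence $\mu$ maps the step functions supported in any given nondegenerate interval onto $\R^4$.

\subsubsection{The control range}

Let $S\subset\R^d$ be a Suslin set. Choose a $G_\delta$ set $G\subset O=\R^d\times(1,2)$ that projects onto $S$, and let $K_j$ and $\delta_j$ be given by Lemma \ref{cover}.

Let $\mathcal N_j$ be the set of step functions with values in $[0,1]$ that vanish outside $[j,j+1)$. By the surjectivity of $\mu$, the point $\mu(\eta\mathbf 1_{[j,j+1)})$ is interior to $\mu(\mathcal N_j)$ for $0<\eta<1$. We may thus fix an interior point $o_j$ of $\mu(\mathcal N_j)$ with $|o_j|\leq\delta_j^2/j$. Next we fix $\epsilon_j>0$ with $2d\epsilon_j\leq\delta_j^2/j$ such that
\begin{equation}\label{room}
\sigma,\sigma'\in[1,2],\quad|\sigma-\sigma'|\leq\epsilon_j\quad\Longrightarrow\quad o_j+\gamma(\sigma')-\gamma(\sigma)\in\mu(\mathcal N_j).
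\end{equation}

Fix also a basis $\BC$ of $\R^{d+6}$ made of vectors $(1,\beta,g)$ in which the coordinates of $\beta$ have sum at most $-1$. For each $j$, form a finite list consisting of the elements of $\BC$, which we call {\it auxiliary}, and of the {\it principal} vectors
\begin{equation}\label{principal}
\big(1,\ \lambda(\xi')+d\epsilon_j(1,\ldots,1),\ \gamma(\sigma')+o_j\big),
\end{equation}
where $(\xi',\sigma')$ runs through a finite $\epsilon_j$-dense subset of $K_j$. Write these lists one after another as a sequence $b_k=(1,\beta_k,g_k)$, $k\geq1$. Let $j(k)$ be the number of the list to which the index $k$ belongs, so that $j(k)\leq k$ and $j(k)\to\infty$. For a principal index $k$, let $(\xi_k,\sigma_k)\in K_{j(k)}$ be the point that defines $b_k$. Put
$$\Pi_k=\Pi_{b_k},\qquad M_k=\max_{i\leq k}|b_i|\geq1,\qquad\kappa_k=\delta_{j(k)}^2/j(k).$$
The numbers $\kappa_k\leq 1$ are nonincreasing and tend to $0$.

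We now assign time scales to the vectors $b_k$. Starting from $T_0=1$, define for $k\geq1$, in this order,
\begin{equation}\label{scales}
c_k=\frac{2^{-k}}{M_k^p\,T_{k-1}^{\ell}},\qquad R_k=\frac{3M_k}{c_k\kappa_k},\qquad\rho_{k-1}=\frac{\kappa_k}{R_k^2},\qquad T_k=\frac{kM_k}{\rho_{k-1}}.
\end{equation}
The sequences $R_k\geq3$ and $T_k\geq k$ increase to infinity, and $c_k\leq1$ and $\rho_k\leq1$ decrease to zero. Finally, let
\begin{equation}\label{cost}
L=\sum_{k\geq1}c_kL_k,\qquad L_k(a)=\sum_{i=1}^{d+5}\Big(\dist\big((\Pi_ka)_i,I_i\big)-\rho_k\Big)_+^p.
\end{equation}

\begin{lemma}\label{regular}
The function $L$ is convex and of class $C^r$, and its zero set is $F$.
\end{lemma}

\begin{proof}
For $I=[0,h]$ we have $(\dist(s,I)-\rho)_+^p=(s-h-\rho)_+^p+(-s-\rho)_+^p$, which is convex and of class $C^{p-1}$. On a bounded set, $c_kL_k$ and its derivatives up to order $r$ are $O(c_kM_k^p)=O(2^{-k})$. This proves the first two claims.

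Clearly $L=0$ on $F$. Suppose that $L(\alpha,\psi,v)=0$. Each $b=(1,\beta,g)\in\BC$ occurs infinitely often in the sequence and $\rho_k\to0$, so $\Pi_b(\alpha,\psi,v)\in Q$. In particular, the last coordinate of $v-\alpha g$ vanishes. Since $\BC$ is a basis, the last coordinate of $g$ is not the same for all its elements. Therefore $\alpha=0$ and $(\psi,v)\in Q$.
\end{proof}

From now on, (\ref{system}) has the control range $\Omega_L$. The next two lemmas express the purpose of (\ref{scales}). Over a time $T_k$, the direction $b_k$ can be used almost for free. Over any time between $R_k$ and $R_{k+1}$, a cheap control stays on average close to $F+\R b_k$.

\begin{lemma}\label{cheap}
Let $f,f'\in\R^4$. For all large $k$, there is a step function $\alpha_k$ on $[0,T_k]$ that steers the first equation in (\ref{system}) from $f$ to $f'$ and has the following property. For every step function $a^0:[0,T_k]\to F$, the control
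$$a=a^0+\alpha_kb_k,\qquad w=L(a)$$
takes values in $\Omega_L$ and steers $z$ from $0$ to a point whose coordinates lie in $[0,(d+5)2^{-k}]$.
\end{lemma}

\begin{proof}
For $T\geq1$, the substitution $\hat f_i(s)=T^{-i}f_i(Ts)$, $\hat\alpha(s)=T\alpha(Ts)$ turns the steering problem on $[0,T]$ into the same problem on $[0,1]$, with endpoints bounded independently of $T$. Using a linear right inverse of $\mu$ on the step functions on $[0,1]$, we obtain $\alpha_k$ with $|\alpha_k|\leq C/T_k$, where $C$ depends only on $f$ and $f'$.

Let $k\geq2C$. For every $i$ we have $\Pi_ia^0\in Q$ and $\Pi_ib_k=(\beta_k-\beta_i,g_k-g_i)$. Hence $L_k(a)=0$. For $i<k$,
$$\dist(\Pi_ia,Q)\leq\frac{2CM_k}{T_k}\leq\rho_{k-1}\leq\rho_i,$$
so $L_i(a)=0$ too. For $i>k$ we have $\dist(\Pi_ia,Q)\leq2CM_i/T_k\leq M_i$. Therefore
$$L(a)\leq(d+5)\sum_{i>k}c_iM_i^p\leq(d+5)2^{-k}T_k^{-\ell}.$$
For large $k$ this is at most $1$, and $(a,w)\in\Omega_L$ by (\ref{range}). Finally, $0\leq z_i(T_k)\leq T_k^{i+1}\max w$ for $0\leq i\leq\ell-1$.
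\end{proof}

\begin{lemma}\label{dear}
There is a number $\epsilon_*>0$, depending only on $r$, with the following property. If $R_k\leq T<R_{k+1}$ and a control $(a,w)$ steers $z$ from $0$ to a point with $|z(T)|\leq\epsilon_*$, then
$$\frac1T\int_0^T(1+T-t)^2\dist\big(\Pi_ka(t),Q\big)\,dt\leq5(d+5)\kappa_k.$$
\end{lemma}

\begin{proof}
Put $h=1+T-t$. Since $z_i(T)=\int_0^T(T-t)^iw\,dt/i!$, the integral $\int_0^Th^{\ell-1}w\,dt$ is a fixed linear combination of the $z_i(T)$. By (\ref{range}), we can choose $\epsilon_*$ so that $\int_0^Th^{\ell-1}L(a)\,dt\leq1$. Distinguishing whether or not $L^{1/p}\leq h^{-4}$, we see that $L^{1/p}\leq h^{-4}+h^{4p-4}L$. As $\ell-1=4p-2$, it follows that
$$\int_0^Th^2L(a)^{1/p}\,dt\leq\int_0^Th^{-2}\,dt+\int_0^Th^{\ell-1}L(a)\,dt\leq2.$$
By (\ref{cost}) and $c_k\leq1$, each coordinate of $\Pi_ka$ is within $\rho_k+L(a)^{1/p}/c_k$ of the corresponding interval $I_i$. So the left-hand side in the statement is at most
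$$(d+5)\Big(4\rho_kT^2+\frac2{c_kT}\Big).$$
By (\ref{scales}), $\rho_kT^2\leq\kappa_{k+1}\leq\kappa_k$ and $2/(c_kT)\leq\kappa_k$.
\end{proof}

\subsubsection{The control set}

We can now identify the section of $\CC_0$.

\begin{theorem}\label{main}
Let $d\geq1$ and $r\geq0$ be integers, and let $n=2d+4r+13$ and $m=d+7$. There are matrices $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$ satisfying the LARC, with $A$ nilpotent, and an injective affine map $\iota:\R^d\to\R^n$, with the following property. For every Suslin set $S\subset\R^d$ there is a compact convex range $\Omega\subset\R^m$, with nonempty interior and $0\in\partial\Omega$, such that
$$\iota^{-1}(\CC_0)=S.$$
If $r\geq1$, the boundary of $\Omega$ is of class $C^r$.
\end{theorem}

\begin{proof}
We use the system (\ref{system}) with the range $\Omega_L$, which has the required properties by Lemma \ref{regular}. We check the criterion (\ref{criterion}) in three steps.

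\medskip
\noindent{\it 1. We have $0\rs\iota(\xi)$ for every $\xi\in\R^d$.}

For $b\in\BC$, let $W_b$ be the subspace on which $z$ and the reduced variables of $b$ vanish. It is parametrized by $f$, it is $A$-invariant by (\ref{reduced}), and it contains $B(b,0)$. Apply Lemma \ref{cheap} with $f=0$, an arbitrary $f'$ and $a^0=0$, along the indices $k$ with $b_k=b$. The reduced variables remain zero and the final value of $z$ tends to zero. Hence $W_b\subset\overline{\OC^+(0)}$.

If $x\in W_b$, then
$$x+\varphi(T,0,\bu)=\varphi(T,\rme^{-TA}x,\bu)\in\overline{\OC^+(0)}.$$
Thus $\overline{\OC^+(0)}$ is invariant under translations by each $W_b$, and it contains $\sum_{b\in\BC}W_b$. This sum is $A$-invariant and contains $B(a,0)$ for every $a\in\R^{d+6}$. It is therefore the whole subspace $\{z=0\}$, which contains $\iota(\xi)$.

\medskip
\noindent{\it 2. If $\xi\in S$, then $\iota(\xi)\in\CC_0$.}

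Choose $\sigma$ with $(\xi,\sigma)\in G$. Let $\bu$ be the control with $v=\be$ on $[0,\sigma)$, $v=0$ afterwards, and all other components zero. By Step 1 and transitivity, it suffices to show that $\varphi(\tau,\iota(\xi),\bu)\rs0$ for every $\tau\geq2$. At time $\tau$ we have $f=\rme^{\tau J}\be$ and $z=0$.

By Lemma \ref{cover}(a), there are infinitely many principal indices $k$ such that $j=j(k)\geq\tau$ and $|(\xi,\sigma)-(\xi_k,\sigma_k)|\leq\epsilon_j$. For such $k$, (\ref{room}) and (\ref{principal}) give
$$g_k=\gamma(\sigma)+\mu(\nu_k)\ \mbox{ for some }\nu_k\in\mathcal N_j,\qquad\beta_k-\lambda(\xi)\in[0,2d\epsilon_j]^{d+1}\subset[0,\kappa_k]^{d+1}.$$
The interval $[\tau,\tau+T_k]$ contains $[j,j+1]$. On it, use the control of Lemma \ref{cheap}, shifted by $\tau$, that steers $f$ from $\rme^{\tau J}\be$ to $0$, with
$$a^0=\Big(0,\ \mathbf 1_{[\tau,\tau+1)}\big(\beta_k-\lambda(\xi)\big),\ \nu_k\be\Big).$$
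By (\ref{reduced}) and (\ref{initial}), the reduced variables of $b_k$ at the time $T=\tau+T_k$ are
$$\tilde X=\big(\tau+\tfrac12\big)\big(\lambda(\xi)-\beta_k\big),\qquad\tilde V=0,\qquad\tilde y=\rme^{TJ}\big(-g_k+\gamma(\sigma)+\mu(\nu_k)\big)=0.$$
Since $f(T)=0$, these are also the values of $X$, $V$ and $y$. As $k\to\infty$, both $\tilde X$ and $z(T)$ tend to zero, so the endpoints tend to the origin.

\medskip
\noindent{\it 3. If $\iota(\xi)\in\CC_0$, then $\xi\in S$.}

There is a control $\bu$ with $\varphi(3,\iota(\xi),\bu)\rs0$. The coordinate $z_0$ is nondecreasing along all trajectories and vanishes at $\iota(\xi)$. Hence $w=0$ on $[0,3)$, and $a\in F$ there by (\ref{range}) and Lemma \ref{regular}. Write $v=\nu_*\be$ on $[0,3)$, where $0\leq\nu_*\leq1$, and define
$$\sigma=\int_0^3\nu_*\,dt.$$
We will prove that $(\xi,\sigma)\in G$.

By (\ref{long}), there is a sequence of controls, all equal to $\bu$ on $[0,3)$, that steer $\iota(\xi)$ in times $T\to+\infty$ to points tending to $0$. For each of them with $T\geq R_1$, define $k$ by $R_k\leq T<R_{k+1}$. Then $k\to\infty$. In what follows we consider terms far along this sequence, and the constants in $O(\cdot)$ do not depend on the term.

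Decompose $\Pi_ka(t)$ as its nearest point $(\psi^0(t),\nu(t)\be)$ in $Q$ plus an error $(\varepsilon'(t),\varepsilon''(t))$. On $[0,3)$ we have $\nu=\nu_*$. By Lemma \ref{dear},
\begin{equation}\label{error}
\frac1T\int_0^T(1+T-t)^2\big(|\varepsilon'|+|\varepsilon''|\big)\,dt=O(\kappa_k).
\end{equation}
Since the endpoints are bounded and $M_k/T\leq\kappa_k$, the reduced variables of $b_k$ satisfy
\begin{equation}\label{end}
\frac{1+|\tilde X(T)|+|\tilde y(T)|}T=O(\kappa_k).
\end{equation}

We first locate $\xi$. By (\ref{reduced}) and (\ref{initial}),
$$\frac{\tilde X(T)}T=\lambda(\xi)-\beta_k+\frac1T\int_0^T(T-t)(\psi^0+\varepsilon')\,dt.$$
The coordinates of $\psi^0$ are nonnegative. So (\ref{error}) and (\ref{end}) show that every coordinate of $\lambda(\xi)-\beta_k$ is at most $O(\kappa_k)$. For an auxiliary index these coordinates have sum at least $1$. Hence $k$ is eventually principal. Then, by (\ref{principal}), every coordinate of $\lambda(\xi-\xi_k)$ is at most $O(\kappa_k)$. These coordinates have sum zero, and therefore
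\begin{equation}\label{xi}
|\xi-\xi_k|=O(\kappa_k).
\end{equation}

Next we locate $\sigma$. Consider the cubic polynomial and the linear forms
$$\chi(t)=(t-\sigma_k)\Big(1-\frac tT\Big)^2,\qquad\Lambda_t(y)=\sum_{i=0}^3(-1)^i\chi^{(i)}(t)\,y_i.$$
On $[0,T]$ we have $|t-\sigma_k|\leq T$, which gives
$$|\chi|\leq\frac{(T-t)^2}T,\qquad|\chi'|\leq\frac{3(T-t)}T,\qquad|\chi''|\leq\frac6T,\qquad|\chi'''|\leq\frac6T.$$
Thus $\|\Lambda_t\|=O((1+T-t)^2/T)$. Direct evaluation at $t=0$ also gives $\|\Lambda_0\|=O(1)$. When we differentiate $\Lambda_t(\tilde y(t))$, the terms containing $\tilde y$ cancel, and
$$\frac d{dt}\Lambda_t(\tilde y(t))=\chi(t)\nu(t)+\Lambda_t(\varepsilon''(t)).$$
Integrating and using $\tilde y(0)=-g_k$, (\ref{error}) and (\ref{end}), we get
$$\int_0^T\chi\nu\,dt=\Lambda_0(g_k)+O(\kappa_k)=\int_0^{\sigma_k}\chi\,dt+O(\kappa_k).$$
The second equality holds because $|g_k-\gamma(\sigma_k)|\leq\kappa_k$ and, by Taylor's formula, $\Lambda_0(\rme^{-tJ}\be)=\chi(t)$.

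Now $\chi\nu\geq0$ on $[3,T]$, while $\chi(t)=t-\sigma_k+O(1/T)$ on $[0,3]$. Hence
$$\int_0^3(t-\sigma_k)\nu_*\,dt+\frac{\sigma_k^2}2\leq O(\kappa_k).$$
Among the functions on $\R^+$ with values in $[0,1]$ and integral $\sigma$, the smallest first moment is that of $\mathbf 1_{[0,\sigma)}$. So $\int_0^3t\nu_*\,dt\geq\sigma^2/2$, and
\begin{equation}\label{sigma}
\tfrac12(\sigma-\sigma_k)^2=O(\kappa_k).
\end{equation}

By (\ref{xi}) and (\ref{sigma}), with $j=j(k)$,
$$\dist\big((\xi,\sigma),K_j\big)=O(\sqrt{\kappa_k})=O\big(\delta_j/\sqrt j\big).$$
Since $j(k)\to\infty$, this distance is at most $\delta_j$ for infinitely many $j$. Lemma \ref{cover}(b) gives $(\xi,\sigma)\in G$, and so $\xi\in S$.
\end{proof}

Together with Proposition \ref{suslin}, the theorem determines the possible sections.

\begin{corollary}
Consider all the LCSs that satisfy the LARC and have a nilpotent matrix and $0\in\partial\Omega$. The affine sections of their control sets $\CC_0$ are exactly the Suslin sets. For one of these systems, on $\R^{15}$ and with eight inputs, $\CC_0$ is not a Borel set.
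\end{corollary}

\begin{proof}
Only the last claim remains. Take $d=1$, $r=0$ and a Suslin set $S\subset\R$ that is not Borel. If $\CC_0$ were Borel, then $S=\iota^{-1}(\CC_0)$ would be Borel too.
\end{proof}

\begin{remark}
Theorems \ref{formula} and \ref{main} remain true for measurable controls. The trajectories that we construct use step functions, and the arguments that exclude a point from a control set apply to all measurable controls.
\end{remark}

\begin{remark}
In all our examples, the other two alternatives of \cite[Theorem 3.1]{ADR} persist. If $\Omega_L$ is translated by $(0,-\epsilon)$ with $0<\epsilon<2$, then zero becomes an interior point, and the second half of the proof of Proposition \ref{strict} shows that the system is controllable. If it is translated by $(0,\epsilon)$, then one coordinate increases at a rate at least $\epsilon$, and there is no control set. Only the boundary case departs from the planar picture.

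We do not claim that the dimensions $6$ and $15$ are minimal. As for regularity, Theorem \ref{main} allows any finite number of derivatives, at the price of a larger dimension, and Theorem \ref{tame} excludes real-analytic boundaries. We leave open the case of $C^\infty$ boundaries.
\end{remark}

\end{document}
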